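# Trading capacity against degree in the bipartite $z$-matching problem, and a formula for random matroid intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $z$-matching of a bipartite graph, the vertices of one side have capacity $1$ and those of the other side have capacity $z$. We ask when random graphs with different capacities have the same optimum. In the configuration model with i.i.d. edge weights, the limiting optimum per edge depends on each side only through one probability law on $[0,1]$, which we call the pivot law. This follows from a theorem on two arbitrary matroids of size $N$ whose ground sets are identified uniformly at random. For i.i.d. weights in $[0,1]$, the expected maximum weight of a common independent set is $N\Phi+O(N^{9/10})$ with an absolute constant, where $\Phi$ is the value of a continuous transportation problem built from the two pivot laws. No tree-like structure is assumed. As a consequence, the capacity of an ensemble can always be raised at the price of a heavy degree tail. In particular, for $z\ge2$, static-model degrees with exponent $z+1$ and capacity $z$ are equivalent to Poisson degrees with capacity $z-1$.

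## I. Introduction

Matching problems on sparse random graphs are a meeting point of combinatorial optimization and statistical physics. Their ground states are usually computed by the cavity method, whose rigorous versions rest on the locally tree-like structure of the graph.

Karp and Sipser [1] found the matching number of Erdős–Rényi graphs by leaf removal. Local weak convergence later gave formulas for general degree distributions [2], for $b$-matchings and other local constraints [3], and for vertex and edge capacities [4]. Maximum weight matchings were treated in [5, 6]. The bipartite $z$-matching problem was studied with belief propagation in [7]. Zhao [8] analysed it through a generalized leaf removal procedure (GLRB), and found the emergence of the core to be discontinuous in the asymmetric ensembles he tested, with one exception. The exception has Poisson degrees on one side and scale-free degrees on the other, and it is left unexplained.

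This suggests that an asymmetric problem can be a symmetric one in disguise. We therefore ask: *can a change of capacity be compensated exactly by a change of degree distribution, and what does the optimum see of the two?* Our contributions are the following.

1. We replace the two sides by arbitrary matroids, identified at random. For i.i.d. weights in $[0,1]$, we determine the expected optimum up to $O(N^{9/10})$ from the two pivot laws (Theorem 1).
2. We show that the pivot law is a complete invariant. Two in-sides give the same limit for all out-degree distributions and all weight laws if and only if their pivot laws agree. We also find all such equivalences between different capacities (Theorem 4).
3. We identify the exceptional ensemble of [8], taken with $z=2$, with ordinary matching on symmetric Erdős–Rényi graphs.
4. We express the largest rainbow forest of any graph with $N$ independently and uniformly coloured edges through bond percolation, up to $O(N^{9/10})$.

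Section II defines the model and the pivot law. Section III states the main theorem, derives it from a sum rule, and compares it with earlier theories. Section IV gives the applications, and Section V concludes. The appendices contain the remaining proofs.

## II. Model

We follow the notation of [8]. A bipartite graph has out-vertices $V_+$ of capacity $1$ and in-vertices $V_-$ of capacity $z$. In the configuration model, the $N$ half-edges of one side are paired uniformly at random with the $N$ half-edges of the other.

An *ensemble* is a sequence of such models with $N\to\infty$, whose empirical degree distributions converge to $P_\pm$ and whose mean degrees converge to the means $c_\pm\in(0,\infty)$ of $P_\pm$. We put $Q_\pm(k)=kP_\pm(k)/c_\pm$. The limiting size ratio $|V_-|/|V_+|$ is $\phi=c_+/c_-$.

The sets of half-edges that respect the capacities of one side form a partition matroid. More generally, let $M_\pm$ be any matroids on sets $E_\pm$ of size $N$. Take independent uniform orderings $e_1,\dots,e_N$ of $E_+$ and $f_1,\dots,f_N$ of $E_-$. Independently, take i.i.d. copies $w_1,\dots,w_N$ of a weight $w\ge0$. The optimum is

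$$W=\max\Big\{\sum_{i\in I}w_i:\ \{e_i\}_{i\in I}\text{ is independent in }M_+,\ \{f_i\}_{i\in I}\text{ is independent in }M_-\Big\}.$$

For the two partition matroids, $W$ is the maximum weight of a $z$-matching.

We now define the *pivot* $T$ of a matroid with rank function $r$. Choose an element uniformly, and give the other elements independent uniform labels in $[0,1]$. Then $T$ is the least $u$ such that the elements with labels at most $u$ span the chosen one. If there is no such $u$, we set $T=1$. Put

$$h(u)=\mathbb P(T>u),\qquad \rho(x)=\int_0^xh(u)\,du,$$

$$\rho^*(a)=\max_{0\le x\le1}[\rho(x)-ax]=\int_0^1(h(u)-a)_+\,du. \tag{1}$$

The function $\rho$ is concave and $1$-Lipschitz. The maximum in (1) is attained at $x=\mathrm{Leb}\{u:h(u)>a\}$. Adding elements in the order of their labels shows that $N\rho(x)$ is the expected rank of a set containing each element independently with probability $x$. Up to reflections, $h$ is the EXIT function of coding theory [9].

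For the in-side of a $z$-matching problem,

$$h_-(u)=\sum_kQ_-(k)\,\mathbb P[\mathrm{Bin}(k-1,u)<z], \tag{2}$$

and $h_+$ is given by the same expression with $Q_+$ and capacity $1$. Thus $T_-$ is obtained by drawing $k$ from $Q_-$. It is then a $\mathrm{Beta}(z,k-z)$ variable if $k>z$, and equals $1$ otherwise.

## III. Theory

### A. Analytical framework for the optimal weight

Let $w\in[0,1]$. For laws $\mu,\nu$ on $[0,1]$, with distribution functions $F_\mu,F_\nu$, define

$$H(\mu,\nu)=\mathbb E(w-X-Y)_+,\qquad \Lambda_\pm(\mu)=\int_0^1\rho_\pm^*(F_\mu(s))\,ds,$$

where $w$, $X\sim\mu$ and $Y\sim\nu$ are independent. Set

$$\Phi=\inf_{\mu,\nu}\big[H(\mu,\nu)+\Lambda_+(\mu)+\Lambda_-(\nu)\big]. \tag{3}$$

Taking $X=Y=0$ shows that $0\le\Phi\le1$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N$, all matroids $M_\pm$ of size $N$, and all weight laws on $[0,1]$,*

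$$|\mathbb EW-N\Phi|\le CN^{9/10}.$$

*Moreover, $\mathbb P(|W-\mathbb EW|\ge\lambda)\le2e^{-\lambda^2/(24N)}$ for all $\lambda>0$.*

We first explain the meaning of $\Phi$. Equations (4)–(6) are derived in Appendix C. Let $\tau_\pm$ be the quantile functions of $T_\pm$, and let $U,U'$ be uniform on $[0,1]$, with $U,U',w$ independent. Then

$$\Phi=\sup\big\{\mathbb E[wm]:\ 0\le m\le1,\ \ \mathbb E[m\mid U]\le\tau_+(U),\ \ \mathbb E[m\mid U']\le\tau_-(U')\big\}, \tag{4}$$

where $m=m(U,U',w)$. This is a transportation problem of the type studied by Gale [10]. It lives on a *complete* bipartite graph, in which each vertex may use a fraction of its edges that is distributed as the pivot.

In the unweighted case $w=1$,

$$\Phi=\min_{0\le x\le1}[\rho_+(x)+\rho_-^*(x)]. \tag{5}$$

If in addition $h_-(u)=e^{-cu}$ on $[0,1)$, then

$$\Phi=\min_{0\le x\le1}\Big[\rho_+(x)+\frac{1-x+x\ln x}{c}\Big]. \tag{6}$$

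We use (4) as the definition of $\Phi$ for any integrable $w\ge0$.

**Corollary 2.** *For every $z$-matching ensemble and every integrable $w\ge0$, the ratio $W/N$ converges in probability to the value $\Phi$ given by the pivot laws (2).*

*Proof.* The empirical versions of $Q_\pm$ converge in total variation, so those of $\rho_\pm$ converge uniformly. By (1) and (3), for $w\in[0,1]$ a uniform change of $\varepsilon$ in $\rho_+$ or $\rho_-$ changes $\Phi$ by at most $\varepsilon$. Theorem 1 and scaling therefore settle bounded weights. Truncating the weights at $K$ lowers $W/N$ by at most $\mathbb E(w-K)_+$ in expectation, and lowers (4) by at most the same amount. Now let $K\to\infty$. ∎

### B. A sum rule and the proof of Theorem 1

We cut the links between $e_t$ and $f_t$ one at a time, and give the two elements separate weights $p_t$ and $q_t$. When all links are cut, the two matroids decouple. The new weights are chosen according to the current laws $\mu_t,\nu_t$ of the cavity fields, as in the adaptive interpolation method of Barbier and Macris [11].

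A *rule* is a measurable map from two laws $\mu,\nu$ and a random seed $\xi$ to a pair $(p,q)\in[0,1]^2$. We call it *monotone* if, for each seed, stochastically increasing $\mu$ and decreasing $\nu$ can only increase $p$ and decrease $q$. For $X\sim\mu$, write

$$A_\mu(p)=\mathbb E(p-X)_+=\int_0^1F_\mu(s)\mathbf 1\{p>s\}\,ds.$$

All implied constants in this subsection and in the appendices are absolute.

**Proposition 3.** *For every monotone rule there are an integer $n\le N$ with $N-n=O(N^{9/10})$, independent seeds $\xi_1,\dots,\xi_n$, and laws $\mu_t,\nu_t$ depending only on $\xi_1,\dots,\xi_{t-1}$, such that*

$$
\begin{aligned}
\mathbb EW={}&N\,\mathbb E\int_0^1\Big[\rho_+\Big(\frac{k_+(s)}N\Big)+\rho_-\Big(\frac{k_-(s)}N\Big)\Big]ds\\
&+\sum_{t=1}^n\mathbb E\big[H(\mu_t,\nu_t)-A_{\mu_t}(p_t)-A_{\nu_t}(q_t)\big]+O(N^{9/10}).
\end{aligned} \tag{7}
$$

*Here $(p_t,q_t)$ is the output of the rule at $(\mu_t,\nu_t,\xi_t)$, and $k_+(s)=\#\{t:p_t>s\}$, $k_-(s)=\#\{t:q_t>s\}$.*

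Appendices A and B prove this proposition and the concentration bound of Theorem 1. Two choices of rule then give the two bounds on $\mathbb EW$. We write $F^{-1}(a)=\min\{s\in[0,1]:F(s)\ge a\}$, so that $F^{-1}(a)>s$ exactly when $F(s)<a$.

*Upper bound.* Fix laws $\mu^\circ,\nu^\circ$. Let the seed consist of independent variables $w$, $Y^\circ\sim\nu^\circ$ and a uniform $U$. The rule

$$p=(w-Y^\circ)_+,\qquad q=(w-F_\mu^{-1}(U))_+$$

is monotone. For any law $\eta$, averaging over the seed gives $\mathbb EA_\eta(p)=H(\eta,\nu^\circ)$ and $\mathbb EA_\eta(q)=H(\mu,\eta)$. The sum in (7) therefore equals $-\sum_t\mathbb EH(\mu_t,\nu^\circ)$.

In the first term of (7), use $\rho(x)\le\rho^*(a)+ax$, with $a=F_{\mu^\circ}(s)$ for $\rho_+$ and $a=F_{\nu^\circ}(s)$ for $\rho_-$. That term is then at most

$$N\Lambda_+(\mu^\circ)+N\Lambda_-(\nu^\circ)+\sum_t\mathbb E\big[A_{\mu^\circ}(p_t)+A_{\nu^\circ}(q_t)\big].$$

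The last sum equals $nH(\mu^\circ,\nu^\circ)+\sum_t\mathbb EH(\mu_t,\nu^\circ)$, so the unknown laws $\mu_t$ cancel. Taking the infimum over $\mu^\circ,\nu^\circ$ gives $\mathbb EW\le N\Phi+O(N^{9/10})$.

*Lower bound.* With independent uniform seeds $U,U'$, use the monotone rule

$$p=F_\mu^{-1}(h_+(U)),\qquad q=F_\nu^{-1}(h_-(U')).$$

Given the earlier seeds, the event $p_t>s$ has probability $\theta_t(s)=\mathrm{Leb}\{u:h_+(u)>F_{\mu_t}(s)\}$. This is the maximizer in (1), so

$$\rho_+(\theta_t(s))-\theta_t(s)F_{\mu_t}(s)=\rho_+^*(F_{\mu_t}(s)). \tag{8}$$

Orthogonality of martingale differences gives $\mathbb E|k_+(s)-\sum_t\theta_t(s)|\le\sqrt N$. Since $\rho_+$ is $1$-Lipschitz and concave, with $\rho_+(0)=0$,

$$N\,\mathbb E\rho_+(k_+(s)/N)\ge\sum_t\mathbb E\rho_+(\theta_t(s))-\sqrt N.$$

Also, $\mathbb EA_{\mu_t}(p_t)=\mathbb E\int_0^1\theta_t(s)F_{\mu_t}(s)\,ds$. Insert these two relations and (8) into (7), and argue likewise for $q_t$. We obtain

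$$\mathbb EW\ge\sum_{t=1}^n\mathbb E\big[H(\mu_t,\nu_t)+\Lambda_+(\mu_t)+\Lambda_-(\nu_t)\big]-O(N^{9/10})\ge N\Phi-O(N^{9/10}).\qquad∎$$

### C. Comparison with earlier theories

For unweighted $z$-matchings, the limit in Corollary 2 is known in a different form [2–4]. Salez [3] also allows cavity-monotone constraints, whose supports are matroids, at the vertices of a locally tree-like graph. For atomless weights, Enriquez, Liu, Ménard and Perchet [6] prove local convergence of the optimal matching, describe it by a distributional fixed-point equation, and discuss capacities as an extension. These theories cover non-bipartite graphs, which ours does not.

Theorem 1 goes beyond them in three respects. The matroids need not split into local constraints, so they may come from a lattice or from an arbitrary matrix. The error is polynomial and uniform over all degree sequences, capacities and weight laws on $[0,1]$. Finally, the weighted answer is a linear program, so no fixed point has to be selected. To our knowledge, no formula for two arbitrary matroids was known, even without weights. The assumption in [8] that one side of the core can be fully matched is not needed.

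## IV. Results

### A. Equivalent ensembles

Call two in-sides $(P_-,z)$ and $(P_-',z')$ *equivalent* if they give the same limit of $W/N$ for every out-degree distribution and every integrable weight law. The size ratios adjust to the mean degrees. Below, $B$ is the Beta function.

**Theorem 4.**

*(a) Two in-sides are equivalent if and only if their pivot laws agree.*

*(b) Let $d=z'-z\ge1$. Then $(P_-',z')$ is equivalent to $(P_-,z)$ if and only if, for all $k'>z'$,*

$$Q_-'(k')=\sum_{k=z+1}^{k'-d}Q_-(k)\binom{k'-k-1}{d-1}\frac{B(z',k'-z')}{B(z,k-z)}. \tag{9}$$

*Such a $P_-'$ exists for every $P_-$.*

*(c) In (b), suppose that $P_-$ gives positive mass to degrees above $z$. Then $P_-'$ has an infinite moment of order $z+1$. If $P_-$ also has bounded support, then $P_-'(k)\asymp k^{-(z+2)}$.*

*Proof.* (a) Sufficiency is Corollary 2. For necessity, let every out-vertex have degree one and let $w$ be Bernoulli with mean $x$. Then $W/N\to\rho_-(x)$, and $\rho_-$ determines the pivot law.

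(b) Multiply the $\mathrm{Beta}(z,k-z)$ density by

$$1=u^d\sum_{j\ge0}\binom{j+d-1}{d-1}(1-u)^j,\qquad 0<u<1.$$

This writes it as a mixture of $\mathrm{Beta}(z',k'-z')$ densities, with $k'=k+d+j$ and the coefficients in (9). It is the classical identity obtained by running a Pólya urn from $(z,k-z)$ until the first colour has $z'$ balls.

Hence (9) makes the two pivot densities agree on $(0,1)$. The remaining mass of $Q_-'$ may be placed anywhere on $\{1,\dots,z'\}$, and it gives the atom at $1$. We then take $P_-'(k)\propto Q_-'(k)/k$, which has finite mean.

Conversely, at capacity $z'$ the pivot density is $u^{z'-1}$ times a power series in $1-u$. The coefficients of that series determine $Q_-'(k')$ for all $k'>z'$.

(c) For fixed $k$ with $Q_-(k)>0$, the summand in (9) has order $(k')^{d-1-z'}=(k')^{-z-1}$. Both claims follow. ∎

Thus capacity can always be raised. It can be lowered only when the degrees are heavy-tailed, apart from the trivial case in which no degree exceeds the capacity.

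### B. Result on scale-free graphs

**Corollary 5.** *Let $z\ge2$. The static-model in-degree distribution with exponent $\gamma=z+1$ and mean $c_-$, at capacity $z$, is equivalent to the Poisson distribution with mean $b=c_-(z-1)/z$, at capacity $z-1$.*

*Proof.* For this exponent, the static-model distribution used in [8] is Poisson with random mean $bS$, where $S$ has density $zs^{-z-1}$ on $[1,\infty)$. After size-biasing, $1/S$ has law $\mathrm{Beta}(z-1,1)$, and the labels of the other half-edges form a Poisson process of rate $bS$. Hence

$$T_-=\min\{1,\Gamma_z/(bS)\},$$

where $\Gamma_z$ is an independent Gamma variable of shape $z$. By the Beta–Gamma identity, $\Gamma_z/S$ is Gamma of shape $z-1$. This is the pivot law of Poisson degrees with mean $b$ at capacity $z-1$. ∎

Consider the ensemble ERSM of [8], which has Poisson out-degrees of mean $c$ and static-model in-degrees with $\gamma=3$. For $z=2$ and $\phi=1/2$ we get $h_+(u)=h_-(u)=e^{-cu}$. By (6), the fraction of matched out-vertices converges to the Karp–Sipser value

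$$y=\min_{0\le x\le1}\big[2-e^{-cx}-x+x\ln x\big].$$

The four percolation equations of [8] also depend only on the pivot laws. By (2), they read

$$\alpha^\pm=h_\pm(1-\beta^\mp),\qquad 1-\beta^\pm=h_\pm(\alpha^\mp),$$

with $h_\pm$ extended continuously to $u=1$. The predicted core edge density is $l=c_+(1-\alpha^+-\beta^+)(1-\alpha^--\beta^-)$. For the ensemble above these are exactly the Karp–Sipser equations, in which $l$ becomes positive continuously at $c=e$. The exceptional continuous transition in [8] is reported for ERSM at $\phi=0.5$. The text there assigns it to $z=1$, and our identity suggests that $z=2$ is meant.

As a second example, apply (9) to in-vertices of degree two and capacity one. For every $z\ge2$ this gives

$$P_-(k)=\frac{2z(z-1)}{k(k-1)(k-2)},\qquad k\ge z+1,$$

whose pivot at capacity $z$ is uniform. If all out-degrees equal two, the ensemble therefore has the same limiting optimum per edge as ordinary matching on long cycles, for every integrable weight law. For exponential weights of mean one, the value on cycles is $2/3$ [5]. Hence $W/N\to2/3$ in this ensemble, for every $z\ge2$.

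### C. Result on arbitrary graphs

The next application involves no tree approximation. A forest in an edge-coloured graph is *rainbow* if its edges have distinct colours.

**Corollary 6.** *Let $G=(V,E)$ be any graph with $N$ edges, coloured independently and uniformly with $L$ colours. Let $\kappa_G(x)$ be the expected number of components when each edge is kept independently with probability $x$. Uniformly in $G$ and $L$, the expected number of edges in a largest rainbow forest is*

$$\min_{0\le x\le1}\big[\,|V|-\kappa_G(x)+L(1-x+x\ln x)\big]+O(N^{9/10}).$$

*Proof.* Let $M_+$ be the graphic matroid, so that $N\rho_+=|V|-\kappa_G$. Given the colour class sizes $k_1,\dots,k_L$, the colouring is a uniform identification with a partition matroid. For this matroid, $N\rho_-(x)=\sum_i[1-(1-x)^{k_i}]$.

The mean of this sum is $L[1-(1-x/L)^N]$, which is within $1$ of $L(1-e^{-Nx/L})$. Recolouring one edge changes the sum by at most $1$, so its variance is at most $N$. Any Lipschitz function $g$ with $g(0)=0$ and $|g'|\le1$ satisfies

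$$\sup_{[0,1]}g^2\le2\int_0^1|g|. \tag{10}$$

Applied to $g=\rho_--\mathbb E\rho_-$, this gives $\mathbb E\sup|g|=O(N^{-1/4})$. We may thus replace $h_-$ by $e^{-Nu/L}$ at an expected cost of $O(N^{3/4})$ in $N\Phi$. Theorem 1 and (6) finish the proof. ∎

## V. Conclusion

The degree distribution and the capacity enter the limiting optimum of a random $z$-matching problem only through the pivot law. The same holds for any two matroids identified at random, and the optimum is the value of one transportation problem.

We do not expect the exponent $9/10$ to be optimal, and it would be interesting to know whether the error is always $O(\sqrt N)$. Our remarks on GLRB concern its mean-field equations. A limit theorem for the corresponding core of two general matroids is left open.

## Appendix A: Cavity fields and complementarity

This appendix is deterministic. In a *system*, some disjoint pairs in $E_+\times E_-$ are *linked*, and each carries one weight. All other elements are *free* and carry their own weights, denoted $p$ on $E_+$ and $q$ on $E_-$. All weights lie in $[0,1]$. A solution consists of an independent set in each matroid, using both or neither element of every linked pair. Let $W$ be the largest total weight of a solution.

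The following lemma is the matroid form of Shapley's complementarity for assignments [12]. The proof uses the lattice argument of Topkis [13].

**Lemma A1.** *$W$ is submodular as a function of $(p,-q)$. Thus the gain from raising one free weight is nonincreasing in the other free weights of its side, and nondecreasing in the free weights of the opposite side.*

*Proof.* For a real weight vector $\lambda$, the maximum weight of an independent set is

$$\hat r(\lambda)=\int_0^\infty r(\{\lambda>s\})\,ds.$$

Since $r$ is submodular, $\hat r$ is submodular under coordinatewise maximum and minimum.

Frank's weight-splitting theorem [14] states that, for two matroids on one finite set with weight vector $v$, the maximum weight of a common independent set is $\min_{v'+v''=v}[\hat r_1(v')+\hat r_2(v'')]$. Apply it after adding the free elements of each side to the other matroid as coloops. Raising a coordinate by $\delta$ raises $\hat r$ by at most $\delta_+$, so it is optimal to give these coloops weight zero. If $\mathbf w$ is the vector of link weights, we obtain

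$$W=\min_\lambda\big[\hat r_+(\lambda,p)+\hat r_-(\mathbf w-\lambda,q)\big].$$

Negating all coordinates preserves submodularity, so the bracket is submodular in $(\lambda,p,-q)$. Minimization over $\lambda$ preserves it too, as one sees by testing the maximum and minimum of two minimizers. ∎

Let $e\in E_+$ be free with weight zero. Giving it weight $s\in[0,1]$ raises $W$ by $(s-X)_+$ for a unique $X\in[0,1]$, which we call the *cavity field* of $e$. It is the cost of forcing $e$ into the solution, truncated at $1$. Define the field $Y$ of a free element $f\in E_-$ of weight zero in the same way. By Lemma A1,

$$\text{raising }p\text{ or lowering }q\text{ can only raise }X\text{ and lower }Y. \tag{11}$$

Let $W(s,s')$ be the optimum when $e$ and $f$ have weights $s$ and $s'$. Let $W^{\rm link}(w)$ be the optimum when they are linked with weight $w$. Put $W_0=W(0,0)$ and

$$\Delta=W(1,1)-W(1,0)-W(0,1)+W_0.$$

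**Lemma A2.** *For $s,s',w\in[0,1]$, both of the following quantities lie in $[0,\Delta]$:*

$$W(s,s')-W_0-(s-X)_+-(s'-Y)_+,\qquad W^{\rm link}(w)-W_0-(w-X-Y)_+.$$

*Proof.* By Lemma A1, the mixed difference of $W(\cdot,\cdot)$ over any rectangle is nonnegative. The first quantity is the mixed difference over $[0,s]\times[0,s']$, and $\Delta$ is that over $[0,1]^2$.

For the second, let $W_0-Z$ be the best weight of a solution that uses both $e$ and $f$, each at weight zero. Set $Z=\infty$ if there is none. Then $W^{\rm link}(w)=W_0+(w-Z)_+$, and

$$W_0+2-Z\le W(1,1)=W_0+2-X-Y+\Delta. \tag{12}$$

So $Z\ge X+Y-\Delta$, which gives the upper bound. The lower bound is trivial if $X+Y\ge1$. Otherwise $W(1,1)>W_0+1$, so an optimal solution at weights $(1,1)$ uses both elements. Then (12) is an equality, and $Z\le X+Y$. ∎

## Appendix B: Derivation of the sum rule

*Step 1: concentration.* Fix which positions $i$ have $e_i$ linked to $f_i$, and fix the free weights by position. Transposing two entries of an ordering changes the optimum by at most $2$. Changing one $w_i$ changes it by at most $1$. Exposing the two orderings and the weights thus gives a martingale with $3N$ increments, each bounded by $2$. The optimum therefore has variance at most $12N$, and Azuma's inequality gives the tail bound of Theorem 1.

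*Step 2: the interpolating systems.* Put

$$R=\lceil N^{9/10}\rceil,\qquad D=\lceil N^{7/10}\rceil,\qquad n=N-R-D.$$

We may assume $n\ge1$, since for bounded $N$ the proposition holds with $n=0$. The last $R+D$ positions are reserved for a perturbation, which plays the role of pinning [15].

Let $1\le t\le n$ and $0\le j\le R+D$, and let $\sigma=(p_i,q_i)_{i<t}$ be deterministic. The system $S_t(j,\sigma)$ is defined as follows.

- The positions $t+1,\dots,n$ are linked, with weights $w_i$.
- For $i<t$, the elements $e_i,f_i$ are free, with weights $p_i,q_i$.
- The elements $e_{n+1},\dots,e_{n+j}$ are free, with weight $1$.
- All other elements are free, with weight $0$.

Let $X,Y$ be the cavity fields of $e_t,f_t$. Denote their laws by $\mu_t(j,\sigma),\nu_t(j,\sigma)$ and their means by $\bar X(j,\sigma),\bar Y(j,\sigma)$. In Steps 3 and 4 we fix $t$, $\sigma$ and $j<R$, and write $\mu,\nu$ for the two laws.

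*Step 3: the mixed difference.* The quantity $\Delta$ for $e_t,f_t$ is the decrease of $Y$ when $e_t$ receives weight $1$. Exchanging $e_t$ with $e_{n+j+1}$ preserves the law of the ordering. Hence

$$\mathbb E\Delta=\bar Y(j,\sigma)-\bar Y(j+1,\sigma). \tag{13}$$

*Step 4: the two fields are nearly independent.* Put $\varepsilon=\bar X(j+D,\sigma)-\bar X(j,\sigma)$, which is nonnegative by (11). We claim that

$$\big|\mathbb E(w_t-X-Y)_+-H(\mu,\nu)\big|\le\big(4\varepsilon+14\sqrt N/D\big)^{1/2}. \tag{14}$$

Let $\mathcal F$ be generated by $e_i,f_i,w_i$ for $i\le n$, $i\ne t$, together with $e_{n+1},\dots,e_{n+j}$. All unrevealed elements are free with weight zero, so $\mathcal F$ determines the cavity field of each of them. Given $\mathcal F$, the unrevealed elements of the two sides are in independent uniform orders. Thus $X$, $Y$ and $w_t$ are conditionally independent.

Put $a(s)=\mathbb E[(s-X)_+\mid\mathcal F]$ and $g(s)=a(s)-\mathbb Ea(s)$. The left side of (14) equals $|\mathbb Eg(w_t-Y)|$. Since $g$ vanishes for $s\le0$, this is at most $\mathbb E\sup_{[0,1]}|g|$.

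Fix $s\in[0,1]$. Give weight $s$ to $e_{n+j+1},\dots,e_{n+j+D}$ one at a time, and let $J$ be the total gain. By (11), each gain is at most what it would be if that element came first. Therefore

$$\mathbb E[J\mid\mathcal F]\le D\,a(s).$$

Let $X'\ge X$ be the field of $e_t$ in $S_t(j+D,\sigma)$. Exchanging $e_{n+j+i}$ with $e_t$ and using (11), the $i$th gain has mean at least $\mathbb E(s-X')_+\ge\mathbb Ea(s)-\varepsilon$. Therefore

$$\mathbb EJ\ge D\,(\mathbb Ea(s)-\varepsilon).$$

Together these give $-g(s)\le\varepsilon+(\mathbb EJ-\mathbb E[J\mid\mathcal F])/D$. Now $g(s)$ has mean zero, and $J$ is a difference of two optima covered by Step 1. Hence

$$\mathbb E|g(s)|=2\,\mathbb E(-g(s))_+\le2\varepsilon+\frac{\mathbb E|J-\mathbb EJ|}{D}\le2\varepsilon+\frac{7\sqrt N}{D}.$$

The derivatives of $a$ and $\mathbb Ea$ both lie in $[0,1]$, so $|g'|\le1$. Inequality (10) and Jensen's inequality now give (14).

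Compare linking position $t$ with giving it free weights $(p,q)$. By Lemma A2, (13) and (14), the difference of the two expected optima is

$$H(\mu,\nu)-A_\mu(p)-A_\nu(q), \tag{15}$$

up to an error of at most

$$\delta_t(j,\sigma)=\bar Y(j,\sigma)-\bar Y(j+1,\sigma)+\Big(4\big[\bar X(j+D,\sigma)-\bar X(j,\sigma)\big]+\frac{14\sqrt N}{D}\Big)^{1/2}.$$

*Step 5: averaging over the perturbation.* Take seeds $\xi_1,\dots,\xi_n$ independent of the orderings and weights. For each $j\in\{0,\dots,R+D\}$, construct a sequence $\sigma^j$ recursively. Its $t$th entry $(p^j_t,q^j_t)$ is the output of the rule with seed $\xi_t$ at the laws $\mu_t(j,\sigma^j),\nu_t(j,\sigma^j)$, which involve only the earlier entries. The sequences depend on the seeds alone, so Steps 3 and 4 apply conditionally on the seeds.

By (11), monotonicity of the rule, and induction on $t$, the weight $p_t^j$ is nondecreasing in $j$ and $q_t^j$ is nonincreasing in $j$. Fix $t$, and put $\bar X^j=\bar X(j,\sigma^j)$ and $\bar Y^j=\bar Y(j,\sigma^j)$. Then $\bar X^j$ is nondecreasing, $\bar Y^j$ is nonincreasing, and both lie in $[0,1]$. Using (11) again,

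$$\delta_t(j,\sigma^j)\le\bar Y^j-\bar Y^{j+1}+\Big(4\big[\bar X^{j+D}-\bar X^j\big]+\frac{14\sqrt N}{D}\Big)^{1/2}.$$

The differences telescope in $j$. By concavity of the square root,

$$\frac1R\sum_{j=0}^{R-1}\delta_t(j,\sigma^j)\le\frac1R+\Big(\frac{4D}{R}+\frac{14\sqrt N}{D}\Big)^{1/2}=O(N^{-1/10}).$$

Hence some deterministic $j<R$ satisfies $\sum_t\mathbb E\delta_t(j,\sigma^j)=O(N^{9/10})$.

*Step 6: the two endpoints.* Fix this $j$ and sum (15) over $t$. The initial system has positions $1,\dots,n$ linked, and its optimum differs from the original $W$ by at most $R+D$.

The final system has no links. Let $\bar r_\pm(k)$ be the expected rank of a uniform $k$-subset of $E_\pm$. Given the seeds, the expected final optimum is within $R$ of

$$\int_0^1\big[\bar r_+(k_+(s))+\bar r_-(k_-(s))\big]ds.$$

Finally, $\bar r$ is $1$-Lipschitz and $N\rho(k/N)=\mathbb E\,\bar r(\mathrm{Bin}(N,k/N))$. Hence $|\bar r(k)-N\rho(k/N)|\le\sqrt N$, which proves (7). ∎

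## Appendix C: Equivalent forms of the limit

*Equation (4).* For measurable $X,Y:[0,1]\to[0,1]$ and $0\le m\le1$, consider

$$\mathcal L=\mathbb E\big[(w-X(U)-Y(U'))\,m+\tau_+(U)X(U)+\tau_-(U')Y(U')\big].$$

The domains of $m$ and of $(X,Y)$ are convex and weakly compact in $L^2$, and $\mathcal L$ is affine and weakly continuous in each. The minimax theorem therefore applies.

Maximizing first over $m$ gives $\mathbb E(w-X-Y)_++\mathbb E[T_+X]+\mathbb E[T_-Y]$. If $X$ has law $\mu$, then

$$\mathbb E[T_+X]=\int_0^1\!\!\int_0^1\mathbb P(T_+>u,\,X>s)\,du\,ds\ge\int_0^1\!\!\int_0^1(h_+(u)-F_\mu(s))_+\,du\,ds=\Lambda_+(\mu).$$

Equality holds when $X$ is nonincreasing in $U$. The same is true of $Y$, so this order of optimization gives (3).

Minimizing first over $X,Y$ gives

$$\mathbb E[wm]-\mathbb E\big(\mathbb E[m\mid U]-\tau_+(U)\big)_+-\mathbb E\big(\mathbb E[m\mid U']-\tau_-(U')\big)_+.$$

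Scale $m$ down at overloaded values of $U$, and then at overloaded values of $U'$. This makes it feasible, and since $w\le1$, the loss in $\mathbb E[wm]$ is at most the two penalties. So this order gives (4).

*Equation (5).* For $w=1$ we have $H(\mu,\nu)=\int_0^1F_\mu(s)F_\nu(1-s)\,ds$. The functional in (3) is then the integral of $ab+\rho_+^*(a)+\rho_-^*(b)$ along $a=F_\mu(s)$, $b=F_\nu(1-s)$. Laws supported on $\{0,1\}$ realize any constant pair $(a,b)$, so $\Phi$ is the minimum of this expression over $[0,1]^2$. Since $\rho_+$ is concave with slopes in $[0,1]$, we have $\min_a[ab+\rho_+^*(a)]=\rho_+(b)$, and (5) follows.

*Equation (6).* For $h_-(u)=e^{-cu}$, equation (1) gives $\rho_-^*(x)\le(1-x+x\ln x)/c$, with equality for $x\ge e^{-c}$. On $[0,e^{-c}]$ the function $\rho_-^*$ has slope $-1$, so $\rho_++\rho_-^*$ is nonincreasing there. The minimum in (5) is thus attained in $[e^{-c},1]$, which proves (6).
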